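# Pretty Good Receipts from a Capped Benaloh Challenge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaloh challenge lets a voter audit encryptions of her vote before she casts one. Jamroga has found simple rational audit strategies, and has advised election authorities to limit the number of audits, for example to one per voter. We determine what such a cap costs in receipt-freeness. In our idealized model, the voter sees a random code of each ciphertext before she decides. Each audit gives her a certificate that she can withhold, but cannot forge or borrow. The coercer sees only the cast code and the certificates shown to him, and may randomize his verdict.

Without a cap, his advantage in telling an obedient voter from a defiant one is $0$. With one audit allowed, it is exactly $1/4$. With a known cap of $n\ge2$ rounds, it is at least $1/4$, and equals $1-(1+o(1))\ln\ln n/\ln n$ as $n$ grows. If the cap is drawn from $\{2,\dots,n\}$ and disclosed only to the voter, when she reaches it, then the best distribution leaves an advantage of $\Theta(1/\log n)$.

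## 1 Introduction

In *Benaloh challenge* [1,2], a device commits to an encryption of the vote. The voter either casts it, or has it opened and starts over. The mechanism is meant to deter a cheating device while giving the voter no proof of how she voted.

Culnane and Teague [6] modeled the challenge as an inspection game and argued that the voter has no natural equilibrium strategy. Jamroga [10] showed that she does have simple strategies when the number of rounds is bounded. For two rounds, he computed her Stackelberg value and proved that it exceeds her Nash payoff. He concluded that the authority may help the voter by imposing a strict limit, such as one audit per person. That analysis concerns only the voter and her device.

We add a coercer and ask how far this advice can be taken. The coercer can tell the voter to cast or audit depending on the ciphertext that she sees, and to bring him the opened ballots. A voter with unlimited attempts can fake compliance by trying again. A cap takes that defense away.

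Our results assume that the voter sees the ciphertext before deciding, and that audit certificates can be withheld but not forged or borrowed. The coercer's *advantage* is the amount by which voting for his candidate raises her best chance of satisfying him. It is $0$ without a cap (Proposition 1).

First, every known cap of $n\ge2$ rounds gives an advantage of at least $1/4$, through an instruction that a person can easily follow. For $n=2$, this is optimal (Theorem 1). Secondly, for $n=2$ and negligible audit costs, we compute the exact share of rational voters that the coercer can win over. It tends to $1$ as his penalty grows (Theorem 2). Thirdly, a generous cap is no remedy: the optimal advantage is $1-(1+o(1))\ln\ln n/\ln n$ (Theorem 3). Fourthly, we consider random caps in $\{2,\dots,n\}$, revealed only to the voter and only in her last round. One such cap brings the advantage down to $O(1/\log n)$, and none does better by more than a constant factor (Theorem 4).

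**Related work.** The closest work is on coercion *contracts*, which make the voter's actions depend on random data on her ballot. Kelsey et al. [11] built vote-buying attacks on Punchscan, Prêt à Voter and ThreeBallot. Clark, Hengartner and Larson [5] defined optimal contracts and computed them for Punchscan. Finogina, Herranz and Rønne [8] obtained attacks on vote casting from blockchains, delay encryption and trusted hardware. Our coercer needs no such tools. Kiayias, Zacharias and Zhang [12] studied how the voters' audit habits affect the verifiability of Helios.

Several ingredients are borrowed. Receipt-freeness is due to Benaloh and Tuinstra [4], and our measure of advantage is in the spirit of Küsters, Truderung and Vogt [13]. Deriving a challenge from the commitment is the idea of Fiat and Shamir [7]. Faking a transcript by retrying is the standard zero-knowledge simulation [9]. As far as we recall, the poll-station design of [2] already keeps the commitment out of sight until the voter has decided, so we do not claim that the danger of showing it is a new observation. Our contribution is the dependence of this danger on the cap, with matching bounds over all contracts. We know of no earlier bounds of this kind.

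## 2 Benaloh Challenge and Coercion Games

### 2.1 Benaloh Challenge with Certificates

The coercer supports candidate $X$, and the voter prefers $Y$. The device is honest. Each round proceeds as follows:

1. The voter enters a candidate $v\in\{X,Y\}$.
2. She sees a *code* $u$, uniform on $[0,1]$ and independent of $v$ and of the past. It stands for the hash of a freshly randomized ciphertext.
3. She casts the ballot, which ends the session, or audits it. An audit gives her the *certificate* $(u,v)$, and a new round begins.

Under a *cap* $n$, she must cast in round $n$ at the latest. This is the parameter $n_{max}$ of [10].

The *evidence* that reaches the coercer consists of the cast code and those certificates that the voter chooses to show. He does not learn how many she has withheld. In the *ordered* format he sees the chronological order of the certificates shown, and in the *unordered* format he does not.

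### 2.2 Coercion as Inspection Game

The coercer announces a *test* $\varphi$, a function from evidence to $[0,1]$. Its value is the probability that he accepts, or the fraction of a bribe that he pays. The voter's *score* is the expected value of $\varphi$. All tests and strategies are measurable, and strategies cast with probability $1$.

A strategy is *obedient* if it always casts $X$, and *defiant* if it always casts $Y$. Both kinds may enter either candidate in the rounds that they audit.

**Definition 1.** Let $\mathit{Ob}(\varphi)$ and $\mathit{Df}(\varphi)$ be the suprema of the scores of obedient and of defiant strategies. The *coercer's advantage* is
$$\delta=\sup_\varphi\,\big(\mathit{Ob}(\varphi)-\mathit{Df}(\varphi)\big).$$
We write $\delta_n$ for the advantage under cap $n$, and $\delta_\infty$ when there is no cap.

Randomized strategies are mixtures of deterministic ones, so the latter suffice for $\mathit{Ob}$ and $\mathit{Df}$. All our results hold in both formats. We prove the lower bounds on $\delta$ with tests that ignore order, and the upper bounds against tests that may use it.

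**Discussion.** Showing the ciphertext before the decision is part of the protocol described in [10]. Unforgeable certificates are what a voter needs to convince others that an audit has failed, and the high penalty for a cheating device in [10] presupposes that she can do so. STAR-Vote [3], for example, prints a hash before the decision and publishes signed records of spoiled ballots. We do not analyze any particular system, however.

### 2.3 Is There Anything to Lose?

Fix a deterministic strategy $\sigma$. After auditing the list of codes $z$, it enters some candidate $v(z)$ and casts if the new code lies in some set $C(z)$. A defiant voter can *imitate* $\sigma$ by starting with the empty list $z$ and repeating the following *step*:

1. Enter $Y$. If the code is in $C(z)$, cast and show what $\sigma$ would show. Otherwise, audit and withhold the certificate.
2. Enter $v(z)$ and audit, repeating until the code is outside $C(z)$. Append that code to $z$, and withhold the certificates of the failed attempts.

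**Proposition 1.** *Without a cap, the imitation of $\sigma$ produces evidence with the same distribution as $\sigma$, in at most twice as many rounds in expectation. Hence $\delta_\infty=0$.*

All proofs are in Appendix A.

## 3 Benaloh with a Known Cap

### 3.1 A Contract That Anyone Can Follow

Call a code *low* if it is at most $1/n$. The coercer says: "Enter $X$ in every round, and cast as soon as you see a low code. I will accept a low cast code, or else $n-1$ certificates for $X$ none of which is low."

An obedient voter always passes. She is executing a truncated Bernoulli strategy, just as in [10], except that the ciphertext supplies the coin. A defiant voter now faces the problem of the cheating device: she must choose her input before she knows whether it will be inspected.

**Theorem 1.** *For every $n\ge2$, we have $\delta_n\ge(1-1/n)^n\ge1/4$. The bound is achieved by the above test, which never rejects a voter who follows the instruction. Moreover, $\delta_2=1/4$.*

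**Example 1.** With one audit allowed, the instruction can be "cast if the last digit is even." A voter who insists on $Y$ is exposed with probability at least $1/4$, whatever she does.

### 3.2 The Coercer as Stackelberg Leader

A rational voter need not insist on $Y$. Suppose that she gains $\mathit{Succ}>0$ by casting $Y$ and loses $\mathit{Fail}>0$ if the coercer rejects. We neglect the cost of an audit. The *yield* of a test is the smallest probability of casting $X$ among her best responses. Following [10], we call the supremum of the yield over all tests the coercer's *Stackelberg value*.

**Theorem 2.** *Let $n=2$ and $\theta=\mathit{Succ}/\mathit{Fail}$. The coercer's Stackelberg value is*
$$\min\Big\{\frac1{1+2\theta},\ 1-\theta\Big\}$$
*if $\theta<1$, and $0$ otherwise.*

**Example 2.** Give the voter the payoffs that the device has in the running example of [10], namely $\mathit{Succ}=1$ and $\mathit{Fail}=4$. Then the coercer can obtain almost $2/3$ of the coerced votes. He obtains $60\%$ with the plain test of Section 3.1, calling a code low when it is at most $0.6$. Without the cap he would obtain none, by Proposition 1.

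### 3.3 Does a Generous Cap Help?

Since $\delta_\infty=0$, one might expect $\delta_n$ to vanish as $n$ grows. In fact it tends to $1$.

The idea is easiest to see in the ordered format. For a small $\lambda$, instruct the voter to cast in round $j<n$ if the code is at most $\lambda/(n-j+1)$. A defiant voter who keeps $y$ rounds for entering $Y$ faces thresholds of at most $\lambda/y$. So she obtains a suitable code with probability at most $\lambda$. She may instead hope to reach the last round without ever being told to cast. But the thresholds add up to about $\lambda\ln n$, so this happens with probability about $n^{-\lambda}$.

In the unordered format, she could rearrange her certificates to hide a signal to cast. We prevent this by attaching the signals to *sets* of codes, with probabilities that reproduce the same thresholds.

**Lemma 1.** *For $n\ge4$ and $Z=\sum_{j=2}^n1/j$, we have $\delta_n\ge1-(1+\ln Z)/Z$.*

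No contract can do substantially better. If the chance of being told to cast ever becomes large compared with the inverse of the remaining time, the voter switches to $Y$. If it never does, she has a fair chance of reaching the last few rounds, where she can guess.

**Lemma 2.** *For all integers $2\le m<n$ and all $\lambda\in(0,1)$,*
$$1-\delta_n\ \ge\ \Big(1-\frac1m\Big)\min\Big\{(1-e^{-\lambda})\Big(1-\frac{\lambda\ln n}m\Big),\ \frac{n^{-\lambda}}m\Big\}.$$

**Theorem 3.** *As $n\to\infty$,*
$$\delta_n=1-(1+o(1))\,\frac{\ln\ln n}{\ln n}.$$

The convergence is slow: Lemma 1 gives $\delta_{1000}>0.55$. For small caps, Theorem 1 is the more useful bound.

## 4 Benaloh with a Secret Cap

The contracts above exploit the coercer's knowledge of the deadline. The authority can try to hide it. For each session, it draws a cap $L$ from a public distribution $\pi$ on $\{2,\dots,n\}$, so that at least one audit is always allowed. The voter learns nothing about $L$ until round $L$ begins. She is then told, before entering her vote, that this round is the last. The coercer is never told. Let $\delta(\pi)$ be his advantage, defined as before.

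Imitation slows the voter down by a factor of about two. This suggests a distribution that hardly changes when time is doubled. Put $d=\lfloor\log_2n\rfloor$. The *dyadic cap* picks $i$ uniformly from $\{1,\dots,d\}$, and then $L$ uniformly from $\{2^{i-1}+1,\dots,2^i\}$.

**Theorem 4.** *For every $n\ge2$:*

1. *The dyadic cap satisfies $\delta(\pi)\le\dfrac3{2\lfloor\log_2n\rfloor}$.*
2. *Every distribution $\pi$ on $\{2,\dots,n\}$ satisfies $\delta(\pi)\ge\dfrac1{288\log_2n}$.*

Thus, an advantage of at most $\varepsilon$ can be achieved in this way, but only by sometimes allowing $2^{\Omega(1/\varepsilon)}$ rounds. The tests in part 2 use a randomized verdict or, equivalently, two levels of payment.

## 5 Conclusions, or Should Audits Be Capped?

The strategies of [10] remain good against the device, and a voter can follow them under any of the designs above. The trouble comes from enforcing their horizon. For systems that meet our assumptions, we draw three lessons.

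1. "Audit at most once" is safer as advice than as a rule. Every fixed cap that allows an audit gives the coercer an advantage of at least $1/4$.
2. Hiding the cap helps, but the advantage falls only as the inverse logarithm of the largest cap.
3. If a small cap is needed, one of the assumptions should be removed. For instance, the commitment can be kept out of sight until the voter has decided. She then knows in advance in which round the instruction makes her cast, and can enter $Y$ in that round.

**Discussion and future work.** We have not determined $\delta_n$ exactly for $n\ge3$, and the constants in Theorem 4 are far apart. The unordered contract of Lemma 1 needs very long codes and exponential time, whereas its ordered version and the contract of Theorem 1 need only comparisons. Finally, our upper bounds on $\delta$ assume that nothing leaks beyond the evidence. They do not cover a coercer who times the session or communicates with the voter during it.

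## A Formal Proofs

For a set of codes $A$, we write $|A|$ for its Lebesgue measure when $A$ is a region of $[0,1]$, and for its cardinality when $A$ is a finite collection of observed codes.

### A.1 Proofs of Section 2 (Benaloh Challenge and Coercion Games)

**Proof of Proposition 1.** Consider a step that starts with list $z$, and let $c=|C(z)|$. With probability $c$, the imitation casts a code uniform on $C(z)$. Otherwise it appends a code uniform on the complement of $C(z)$, and holds the corresponding certificate for $v(z)$. These are the transition probabilities of $\sigma$. Hence the evidence has the same distribution, and the number $T$ of steps is distributed as the number of rounds of $\sigma$.

Let $R_j$ be the number of failed attempts in part 2 of step $j$. Given that this step starts with $z$, the expectation of $R_j$ is $(1-c)\cdot\frac c{1-c}=c$ if $c<1$, and $0$ if $c=1$. Therefore
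$$E\sum_jR_j\ \le\ \sum_jP(\sigma\text{ casts in round }j)\ =\ 1.\tag{1}$$
The imitation takes $2T-1+\sum_jR_j$ rounds, which is at most $2E[T]$ in expectation. ∎

### A.2 Proofs of Section 3 (Benaloh with a Known Cap)

For $n=2$ and a test $\varphi$, we use the following notation. Let $a(u)$ be the value of $\varphi$ for the cast code $u$ with no certificate shown, and let $\bar a=\int_0^1a$. Let $b(u)$ be the best expected value of $\varphi$ for a voter who begins round 2 holding the certificate $(u,X)$. It does not depend on the candidate she enters in round 2. Since she can withhold the certificate, $\bar a\le b(u)\le1$.

**Proof of Theorem 1.** Put $p=1/n$ and fix a deterministic defiant strategy. For each round, draw a low code, a non-low code, and a bit that selects the low one with probability $p$. Condition on all the codes, so that only the $n$ bits are random.

Consider the run in which no low code is selected. If the voter does not enter $X$ in all of the rounds $1,\dots,n-1$, then she fails in this run, which has probability $(1-p)^n$.

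Otherwise, consider the run in which only round $i$ has a low code, where $i\le n-1$. She enters $X$ in round $i$, since her history so far is the same as before. Being defiant, she audits. She can then obtain neither $n-1$ non-low certificates nor a low cast code, so she fails. These runs have total probability $(n-1)p(1-p)^{n-1}=(1-p)^n$.

Thus $\mathit{Df}\le1-(1-1/n)^n$, while $\mathit{Ob}=1$. The sequence $(1-1/n)^n$ is increasing and equals $1/4$ at $n=2$.

Now let $n=2$ and take any test. An obedient strategy that first enters $Y$ must audit, so a defiant voter can copy it and enter $Y$ in round 2. An obedient strategy that first enters $X$ scores at most $\int\max\{a,b\}$. A defiant voter who enters $X$ and audits can score $\int b$. The difference is at most
$$\int(a-\bar a)^+\ \le\ \int a\,(1-\bar a)\ =\ \bar a(1-\bar a)\ \le\ 1/4.\qquad∎$$

**Proof of Theorem 2.** Up to a positive affine transformation, the voter's utility is $\varphi+\theta\cdot\mathbf 1[Y\text{ is cast}]$. In round 2, a best response enters $Y$.

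*Upper bound.* Suppose that a best response casts $X$ with positive probability. Then entering $X$ first is optimal. Up to a null set, she casts it only on $C=\{u:a(u)\ge\theta+b(u)\}$. So the yield is at most $x=|C|$, and $x>0$.

On $C$ we have $1\ge a\ge\theta+\bar a$. Integrating over $C$ gives $\bar a\ge x(\theta+\bar a)$, that is,
$$(1-x)\bar a\ge\theta x.\tag{2}$$
Multiplying $1\ge\theta+\bar a$ by $1-x$ and using (2), we get $1-x\ge\theta$. In particular, this case requires $\theta<1$.

Entering $X$ first gives utility at most $\int_Ca+(1-x)(1+\theta)$. Entering $Y$ first, and casting exactly on $C$, gives at least $\theta+\int_Ca+(1-x)\bar a$. Since the former choice is optimal, $(1-x)(1-\bar a)\ge\theta x$. Adding (2) gives $x\le1/(1+2\theta)$.

*Lower bound.* Take $x,s\in(0,1]$. Let the test have value $1$ if a certificate $(u,X)$ with $u>x$ is shown. Otherwise, let it have value $s$ if the cast code is at most $x$, and $0$ if not. Suppose that
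$$s>\theta+sx\qquad\text{and}\qquad(1-x)(1-sx)>\theta x.\tag{3}$$
By the first inequality, a voter who has entered $X$ casts exactly when the code is at most $x$. Her utility is then $xs+(1-x)(1+\theta)$. Entering $Y$ first gives $\theta+xs+(1-x)sx$, which is strictly less by the second inequality. So the yield is $x$.

If $0<x<\min\{1/(1+2\theta),1-\theta\}$, then any $s$ slightly above $\theta/(1-x)$ is at most $1$ and satisfies (3). The plain test of Example 2 corresponds to $\theta=1/4$, $x=0.6$ and $s=1$, which also satisfy (3). ∎

**Proof of Lemma 1.** Let $\lambda=(\ln Z)/Z$, which lies in $(0,1)$ for $n\ge4$. For $1\le j\le n$, put
$$q_j=\frac\lambda{j\binom nj}=\lambda\int_0^1x^{j-1}(1-x)^{n-j}\,dx.$$
The integral form and the binomial theorem give, for $0\le t\le n-1$,
$$\sum_{i=0}^t\binom tiq_{i+1}=\lambda\int_0^1(1-x)^{n-1-t}\,dx=\frac\lambda{n-t}.\tag{4}$$
The first form gives
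$$\sum_{j=1}^{n-1}\binom{n-1}jq_j=\lambda\sum_{j=1}^{n-1}\frac{n-j}{nj}=\lambda Z.\tag{5}$$

*Marking sets of codes.* Fix a large integer $M$. By splitting its digits, read each code $u$ as a family of independent uniform variables: a *name* in $\{1,\dots,M\}$, and a number $\tau_A(u)\in[0,1)$ for every $A\subseteq\{1,\dots,M\}$. For a nonempty set $J$ of at most $n$ codes, with set of names $A$, define
$$\xi(J)=\sum_{u\in J}\tau_A(u)\bmod1.$$
Call $J$ *marked* if $\xi(J)<q_{|J|}$. We need two properties.

- (i) For fixed $J$ and a fresh code $u$, the value $\xi(J\cup\{u\})$ is uniform. This follows by conditioning on the name of $u$.
- (ii) If we condition on the names of $n-1$ independent codes, and these names are distinct, then the values $\xi(J)$ of their nonempty subsets are independent and uniform. Indeed, different subsets use disjoint families of the variables $\tau_A(u)$.

*The test.* Let $u$ be the cast code, and let $S$ be the set of codes of the $X$-certificates shown. Accept if

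- (a) some marked set $J$ satisfies $u\in J\subseteq S\cup\{u\}$, or
- (b) $|S|=n-1$ and no subset of $S$ is marked.

An obedient voter enters $X$ throughout, shows everything, and casts as soon as (a) holds. If this does not happen before round $n$, then (b) holds, since every marked set has a latest element. So $\mathit{Ob}=1$.

*Defiant voters.* To pass by (b), the voter needs the first $n-1$ codes to have no marked subset. By (ii) and (5), this has probability at most $n^2/M+e^{-\lambda Z}$.

To bound (a), extend her strategy so that, after the round in which she would cast, she continues to enter $Y$ until round $n$. Let $t_i$ be the number of rounds before $i$ in which she enters $X$. Suppose that she enters $Y$ in round $i$. By (i), (4) and the union bound, the conditional probability that the new code allows her to satisfy (a) is at most $\lambda/(n-t_i)$.

In a run with $y$ rounds in which $Y$ is entered, every $t_i$ is at most $n-y$. So these conditional probabilities add up to at most $\lambda$ in every run. Hence the expected number of such rounds in which (a) can be satisfied is at most $\lambda$.

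Altogether, $\mathit{Df}\le\lambda+e^{-\lambda Z}+n^2/M=(1+\ln Z)/Z+n^2/M$. Let $M\to\infty$. ∎

**Proof of Lemma 2.** Fix a test $\varphi$ and a deterministic obedient strategy $\sigma$ with score $1-\alpha$. Call evidence *good* if its value is at least $1-1/m$. By Markov's inequality, $\sigma$ fails to produce good evidence with probability at most $m\alpha$.

Let $z$ be a list of fewer than $n$ codes. If $\sigma$ audits all of them, let $v(z)$ be the candidate it enters next, and let $G(z)$ be the set of next codes on which it casts and shows good evidence. Otherwise, put $v(z)=X$ and $G(z)=\emptyset$. Write $h(z)=|G(z)|$. For independent codes $u_1,\dots,u_n$, we have
$$P\big(u_j\notin G(u_1,\dots,u_{j-1})\text{ for all }j\big)\le m\alpha.\tag{6}$$
A voter who holds the certificates that $\sigma$ would hold after $z$, and who casts a code in $G(z)$, can show good evidence whichever candidate she has cast.

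*The defiant strategy.* She maintains a list $z$, initially empty, and writes $k$ for $n$ minus its length. While $k>m$ and $h(z)<\lambda/k$, she enters $v(z)$ and audits. If the code is outside $G(z)$, she appends it. Otherwise she withholds it, and the round is *wasted*. The loop can end in two ways.

- **Case A:** $k>m$ and $h(z)\ge\lambda/k$. She enters $Y$ in all remaining rounds and casts the first code in $G(z)$.
- **Case B:** $k=m$. If no round was wasted, she picks one of the $m$ remaining rounds uniformly. Until that round she enters $v(z)$, audits, and appends every code. In that round she enters $Y$ and casts.

In all other situations she casts $Y$ in any way, at the latest in round $n$.

*Wasted rounds.* For the analysis, let the loop run to completion regardless of the cap, and let $W$ be the number of wasted rounds. Given the final list $z$, the numbers of rounds wasted at its positions are independent and geometric. A position with parameter $h$ has none with probability $1-h$, and has $h/(1-h)$ on average. Here $h<\lambda/k$, and the positions have distinct values $k\in\{m+1,\dots,n\}$. Using $1-\lambda/k\ge(1-1/k)^\lambda$, we obtain
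$$P(W=0\mid z)\ge\prod_{k=2}^n\Big(1-\frac1k\Big)^\lambda=n^{-\lambda},\qquad E[W\mid z]\le\sum_{k=m+1}^n\frac\lambda{k-1}\le\lambda\ln n.$$

*Case A.* If $W<k$, she has $k-W$ attempts left. By concavity of $t\mapsto1-(1-h)^t$, she obtains good evidence with probability at least
$$1-(1-h(z))^{k-W}\ \ge\ \Big(1-\frac Wk\Big)\big(1-(1-h(z))^k\big)\ \ge\ \Big(1-\frac Wm\Big)(1-e^{-\lambda}).$$
The last expression is also a valid lower bound when $W\ge k$, since it is then negative. Averaging over $W$, her conditional probability of good evidence is at least $(1-e^{-\lambda})(1-\lambda\ln n/m)$.

*Case B.* Let $\rho$ be the probability of this case. The event that it occurs with $W=0$ has probability at least $\rho n^{-\lambda}$. This event is determined by the first $n-m$ codes, and it implies that each of them avoids its set $G$. By (6), with probability at least $\rho n^{-\lambda}-m\alpha$, the event occurs and one of the last $m$ codes lies in its set $G$. She picks that round with probability $1/m$, independently of the codes. So Case B contributes at least $\rho n^{-\lambda}/m-\alpha$.

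Let $B$ denote the minimum in the statement. Adding the two cases, she shows good evidence with probability at least $B-\alpha$. Hence $\mathit{Df}(\varphi)\ge(1-1/m)B-\alpha$, and so $(1-\alpha)-\mathit{Df}(\varphi)\le1-(1-1/m)B$. Taking suprema over $\sigma$ and $\varphi$ gives the claim. ∎

**Proof of Theorem 3.** Put $\ell=\ln\ln n$. Since $Z=\ln n+O(1)$, Lemma 1 gives $1-\delta_n\le(1+o(1))\ell/\ln n$.

For the converse, apply Lemma 2 with $m=\lceil\ell^2\rceil$ and $\lambda=(\ell-4\ln\ell)/\ln n$, which are admissible for large $n$. The first term of the minimum is $(1-o(1))\ell/\ln n$. The second is $\ell^4/(m\ln n)=(1-o(1))\ell^2/\ln n$, which is larger. ∎

### A.3 Proofs of Section 4 (Benaloh with a Secret Cap)

**Proof of Theorem 4, part 1.** Write $\pi_t=P(L=t)$. For the dyadic cap, $\pi_1=0$, $\pi_2=1/d$ and $\pi_3\le1/(2d)$. The sequence $\pi_t$ is nonincreasing for $t\ge2$, and
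$$\pi_{2j-1}+\pi_{2j}\le\pi_j\qquad\text{for all }j\ge2.\tag{7}$$

Fix a deterministic obedient strategy $\sigma$. Let $\sigma_0$ be its behavior when no last round is announced. We may assume that $\sigma_0$ casts by round $2^d$, since that round is never reached without an announcement.

The defiant voter imitates $\sigma_0$ as in Section 2.3. If the announcement comes during step $j$, she enters $Y$ and casts. She then shows what $\sigma$ would show if the announcement came in round $j$, after her current list $z$. For $j=1$, she shows no certificate.

To compare the two voters, run the imitation without a cap. Suppose that it takes $T$ steps, and that step $j$ occupies the interval of rounds $I_j$. This run is independent of $L$, and by Proposition 1 it also provides a run of $\sigma_0$. Given the run, the evidence of each voter can be generated by the same rule from an index $J\in\{1,\dots,T,\infty\}$:

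- If $J=j\le T$, use the first $j-1$ listed codes and a fresh cast code, as after an announcement in round $j$.
- If $J=\infty$, use the evidence of $\sigma_0$.

For the obedient voter, $J=j$ has probability $\pi_j$. For the defiant voter, it has probability $\pi(I_j)$. The index $\infty$ is no more likely for the defiant voter, because her run takes at least $T$ rounds. So, given the run, the total variation distance between the two indices is
$$\sum_{j\le T}\big(\pi(I_j)-\pi_j\big)^+.$$

The interval $I_j$ starts no earlier than round $2j-1$ and has at most $2+R_j$ elements. By monotonicity and (7), we have $\pi(I_j)\le\pi_j+R_j\pi_3$ for $j\ge2$. Also, $\pi(I_1)\le\pi_2+R_1\pi_3$. Averaging over runs and using (1), the two distributions of evidence are within total variation distance $\pi_2+\pi_3\le3/(2d)$. This bounds the difference of scores for every test. ∎

**Proof of Theorem 4, part 2.** Fix an integer $k\ge1$ and $p,\gamma\in[0,1]$. Consider the test with value $0$ if the cast code exceeds $p$. Otherwise its value is $1$ if at least $k$ certificates for $X$ are shown, and $1-\gamma$ if fewer are shown. Put $F(y)=1-(1-p)^y$.

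Let the obedient voter enter $X$ throughout and cast the first code that is at most $p$, or cast when she must. Given $L$, her score is
$$F(L)-\gamma F(\min\{L,k\}).\tag{8}$$

*Form of an optimal defiant strategy.* The defiant voter faces a finite Markov decision problem. Its state is the round number and the number of her $X$-certificates, and its value is nondecreasing in the latter. Casting a code above $p$ earns nothing. Entering $Y$ with the plan to audit in any case is no better than entering $X$.

So some optimal strategy follows a fixed word over $\{X,Y\}$, which we extend indefinitely by $Y$'s. At a letter $X$, she enters $X$ and audits. At a letter $Y$, she enters $Y$ and casts exactly if the code is at most $p$. In the announced last round, she enters $Y$ and casts.

Let $w$ be the number of $Y$'s before the $k$-th $X$, with $w=\infty$ if there is no such letter. Given $L$, let $y\le L$ be the number of $Y$'s among the first $L-1$ letters, plus one for the last round. Her first $\min\{y,w\}$ attempts with $Y$ are made with fewer than $k$ certificates for $X$. Hence her score given $L$ is at most
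$$F(y)-\gamma F(\min\{y,w\}).\tag{9}$$
This is always at most $F(L)$. If $w\ge k$, it is also at most (8), because $F(t)-\gamma F(\min\{t,k\})$ is nondecreasing in $t$.

*A bound at each scale.* Let $\mu_k=P(3k\le L<6k)$ and $g_k=P(L\ge3k)$. Choose $p$ so that $(1-p)^k=r$, where $r=6/7$, and put $\gamma=\mu_kr^5/2$.

Suppose that $w<2k$. Then the first $3k-1$ letters contain $k$ letters $X$. For $3k\le L<6k$ we have $y\le L-k$, and therefore
$$F(L)-F(y)\ge(1-p)^{L-k}(1-r)\ge r^5(1-r).$$
Averaging over $L$, the obedient score exceeds the defiant one by at least
$$\mu_kr^5(1-r)-\gamma F(k)=\mu_kr^5(1-r)/2.$$

Suppose that $w\ge2k$. Then the first $3k-1$ letters contain at least $2k$ letters $Y$. For $L\ge3k$, the quantity (9) is at most $F(L)-\gamma F(2k)$. For other $L$, it is at most (8). So the difference of scores is at least
$$g_k\gamma\big(F(2k)-F(k)\big)=\mu_kg_kr^6(1-r)/2.$$

Since $r^6(1-r)/2>1/36$, both cases give
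$$\delta(\pi)\ge\mu_kg_k/36.\tag{10}$$

*Choosing the scale.* Assume first that $P(L\ge3)\ge1/2$. Let $k$ range over the powers of two, starting from $1$, with $3k\le n$. There are at most $\log_2n$ of them, and the intervals $[3k,6k)$ are disjoint and cover $\{3,\dots,n\}$. Hence
$$\sum_k\mu_kg_k=\sum_{k\le k'}\mu_k\mu_{k'}\ge\tfrac12P(L\ge3)^2\ge\tfrac18.$$
For some $k$, inequality (10) thus gives $\delta(\pi)\ge1/(288\log_2n)$.

It remains to treat the case $\mu=P(L=2)>1/2$. Take $k=1$, $p=1/2$ and $\gamma=\mu/4$.

If $w=0$, then $y=1$ when $L=2$. The difference of scores is at least $\mu(F(2)-F(1))-\gamma F(1)=\mu/8$.

If $w\ge1$, then for $L=2$ the defiant voter has no $X$-certificate and scores $(1-\gamma)F(2)$. This is $\gamma/4$ less than (8). For other $L$, she scores at most (8). The difference of scores is therefore at least $\mu\gamma/4=\mu^2/16$.

In both cases $\delta(\pi)\ge1/64$, which exceeds the claimed bound. ∎
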